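# ON THE MAXIMUM DEVIATION OF THE SAMPLE DENSITY WITHOUT UNDERSMOOTHING

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose that $X_1,X_2,\dots$ are drawn independently from a density $f$ on the line, and that $f$ is estimated by

$$f_n(x)=(\tau/n)\sum_{i=1}^n G(x,\tau(x-X_i)),\tag{1.1}$$

where $G$ is a non-negative kernel and $\tau=\tau(n)\to\infty$. Write $G_x=G(x,\cdot)$, $\sigma(x)=\|G_x\|_2f(x)^{1/2}$ and $a=(2\log\tau)^{1/2}$. Our subject is the maximum deviation

$$M_n=\max_{|x|\le1}(n/\tau)^{1/2}|f_n(x)-f(x)|/\sigma(x).$$

Woodroofe ([18], Theorem 3.1) proved that

$$M_n/a\to1\quad\text{in probability}\tag{1.2}$$

under regularity conditions which include the following: $f$ is Hölder continuous of order $\alpha$, $\tau^\gamma=o(n)$ for some $\gamma>1$, and $n=o(\tau^{1+2\alpha})$. The last condition is undersmoothing. It makes the standardized bias

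$$b_n(x)=(n/\tau)^{1/2}(Ef_n(x)-f(x))/\sigma(x)$$

negligible, and it excludes the choice $\tau\asymp(n/\log n)^{1/(1+2\alpha)}$, which gives the best uniform rate over the Hölder class. We shall determine the size of $M_n$ with no restriction on the bias.

Divide $[-1,1]$ into $N=\lceil2\tau\rceil$ closed intervals of equal length, called cells. Let $B_1\ge\dots\ge B_N$ be the maxima of $|b_n|$ on the cells, arranged in decreasing order, and put

$$m_n=\max_{1\le j\le N}\{B_j+(2\log j)^{1/2}\}.\tag{1.3}$$

Our main result, Theorem 3.1, applies to all the Hölder kernels of [18] and to every bounded density which is positive and continuous near $[-1,1]$. It shows that

$$M_n/m_n\to1\quad\text{in probability whenever } n/(\tau\log\tau)\to\infty .\tag{1.4}$$

If $f$ is Hölder continuous of any order and $\tau\log^2\tau=O(n)$, then $E|M_n-m_n|$ is even bounded. A necessary and sufficient condition for (1.2) follows. For Hölder densities we also prove an almost sure version of (1.4), uniformly over a range of $\tau$ which includes the optimal order.

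Section 4 treats the distribution of $M_n$. There the kernel is Lipschitz with bounded support, its derivative depends continuously on $x$ in $L_2$, and $n/(\tau\log^3\tau)\to\infty$. We evaluate $P(M_n\le u_n)$ asymptotically whenever $u_n-B_1\to\infty$. We deduce that every subsequential limit law of $aM_n$, however centered, has the form

$$F_\nu(z)=\exp\Big(-\int_{(0,1]}e^{-\theta z}\,d\nu(\theta)\Big)\tag{1.5}$$

with $\nu$ finite and non-zero. For kernels not depending on $x$ and a suitable $\tau$, all of these laws occur along subsequences for a single Hölder density which satisfies (1.2). For Hölder densities we also find exactly when the classical double exponential limit survives the bias. The proofs rest on a formula for the probability that a Gaussian process crosses a high boundary of arbitrary roughness. Its proof is left to Section 5.

Earlier refinements of (1.2) center $f_n$ at its mean or make the bias negligible. They include the strong laws of Stute [15], Giné and Guillou [7] and Mason [13], the version uniform in the bandwidth of Varron [17], and the limit distributions of Bickel and Rosenblatt [4] and Rio [14]. The local alternatives of [4] allow a drift of fixed shape and of order $1/a$. Where the bias has been kept, Korostelev and Nussbaum [11] found the exact worst-case constant over a Hölder class, and Bertin and Rivoirard [3] identified the functions for which a given rate is attained. Chernozhukov, Chetverikov and Kato [5] coupled non-centered maxima with Gaussian ones, which remain to be evaluated. On the Gaussian side, the closest results concern normal sequences with means $o((\log n)^{1/2})$ ([12], Chapter 6) and boundaries subject to regularity conditions (Hüsler [8]). Ordering terms as in (1.3) is a familiar device for independent normal variables (compare [16]), and the curve in Corollary 3.1 is the detection boundary of the maximum test in [6]. We know of no earlier exact law for $M_n$ at a general density whose bias is as large as the random error.

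**2. Preliminaries.** The following assumptions on $f$ and $G$, taken from [18], are in force until the end of Section 4. The density $f$ is bounded, and it is positive and continuous near $[-1,1]$. The kernel $G$ is non-negative, bounded, and uniformly Hölder continuous of some order $\beta\in(0,1]$ on $R^2$. Each $G_x$ has integral one, and

$$\lim_{t\to\infty}\sup_x\int_{|y|\ge t}|y|G(x,y)\,dy=0.\tag{2.1}$$

We also assume that $\tau\to\infty$ and $n/(\tau\log\tau)\to\infty$. The notation $f\in\mathrm{Lip}(\alpha)$ means that $f$ is Hölder continuous of order $\alpha\in(0,1]$ near $[-1,1]$. The letters $c$ and $C$ denote positive constants, independent of $n$ and $\tau$, which may change from line to line.

Put $\lambda=n/\tau$ and $g_x(y)=G(x,\tau(x-y))$, abbreviate $Eh(X_1)$ to $Eh$, and let

$$Z_n(x)=\frac{\sum_{i=1}^n(g_x(X_i)-Eg_x)}{\lambda^{1/2}\sigma(x)},\qquad \rho_n(x)=\frac{(\tau Eg_x^2)^{1/2}}{\sigma(x)},\qquad \eta_n=\max_{|x|\le1}|\rho_n(x)-1|.$$

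Thus $M_n=\max|Z_n+b_n|$. The functions $\sigma$, $Z_n$, $b_n$ and $\rho_n$ are continuous on $[-1,1]$, and $c\le\sigma\le C$ there.

**LEMMA 2.1.** (i) *$\eta_n\to0$, and $\rho_n^2-C/\tau\le\operatorname{Var}Z_n\le\rho_n^2$. If $f\in\mathrm{Lip}(\alpha)$, then $\eta_n\le C\tau^{-\alpha}$ and $B_1\le C\lambda^{1/2}\tau^{-\alpha}$.*

(ii) *$\tau Eg_x\le C$ and $\tau Eg_xg_{x'}\le C/(\tau|x-x'|)$.*

(iii) *If $\lambda\ge1$, then $E\max_J|Z_n|\le C$ for every cell $J$.*

PROOF. Both $|\rho_n(x)^2-1|$ and $|Ef_n(x)-f(x)|$ are at most $C\int G(x,y)|f(x-y/\tau)-f(x)|\,dy$. Also $\tau Eg_x\le\sup f$. These bounds and (2.1) give (i) and the first part of (ii). For the second part, one of $\tau|x-y|$ and $\tau|x'-y|$ is at least $\tau|x-x'|/2$, and (2.1) applies again.

If $h=\tau|x-x'|\le1$, then $|g_x-g_{x'}|\le Ch^\beta$, and so

$$\tau E(g_x-g_{x'})^2\le Ch^\beta\tau E(g_x+g_{x'})\le Ch^\beta.\tag{2.2}$$

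By Bernstein's inequality the corresponding increment of $\sigma Z_n$, divided by $h^{\beta/2}$, has uniformly exponential tails. Chaining along the dyadic points of $J$ gives $E\max_J|\sigma Z_n|\le C+C\sum_kk2^{-k\beta/2}$. QED

We shall use the following form of Talagrand's inequality. Let $S=\sup_h\sum_{i\le n}h(X_i)$, where $h$ ranges over a countable class with $Eh=0$, $|h|\le\epsilon$ and $nEh^2\le s^2$. By Theorems 1.1 and 1.2 of [9],

$$P(|S-ES|\ge y)\le2\exp\{-y^2/(2s^2+4\epsilon ES+3\epsilon y)\}.$$

Hence, for $z\ge0$,

$$P\big(|S-ES|>s(2z)^{1/2}+2(\epsilon zES)^{1/2}+3\epsilon z\big)\le2e^{-z}.\tag{2.3}$$

**3. Convergence in probability.** Let $\Delta_n=1+a^2\lambda^{-1/2}+a\eta_n$. Then $\Delta_n=o(a)$, while $m_n\ge a$.

**THEOREM 3.1.** *Under the assumptions of Section 2 there are constants $C$ and $\tau_0$, depending only on $f$ and $G$, such that*

$$P\big(|M_n-m_n|>C(\Delta_n+z^{1/2}+z\lambda^{-1/2})\big)\le Ce^{-z},\qquad z\ge0,\tag{3.1}$$

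*whenever $\tau\ge\tau_0$ and $n\ge\tau\log\tau$. Consequently $M_n-m_n=o_p(a)$, and (1.4) holds. If $f\in\mathrm{Lip}(\alpha)$ for some $\alpha$ and $\tau\log^2\tau=O(n)$, then $E|M_n-m_n|=O(1)$.*

PROOF. Let $S_j$ be the maximum of $|Z_n|$ on the cell which gives $B_j$, so that $M_n\le\max_j(B_j+S_j)$. By Lemma 2.1 and (2.3), with $s=1+\eta_n$ and $\epsilon=C\lambda^{-1/2}$,

$$P\big(S_j>C+(1+\eta_n)(2y)^{1/2}+Cy\lambda^{-1/2}\big)\le2e^{-y}.$$

Take $y=\log j+2\log(1+\log j)+z$. Then $(2y)^{1/2}\le(2\log j)^{1/2}+C+(2z)^{1/2}$ and $y\le Ca^2+z$, and the probabilities have sum at most $Ce^{-z}$. This proves the upper half of (3.1). With the $B_j$ replaced by zero, it also gives

$$E\max_{|x|\le1}|Z_n(x)|\le Ca.\tag{3.2}$$

For the lower half, let $k$ attain the maximum in (1.3). In each of the cells giving $B_1,\dots,B_k$, choose a point where $|b_n|\ge B_k$. Reading from left to right, keep every $p$th point, where $p=2+\lceil\log k\rceil$. This leaves $q=\lceil k/p\rceil$ points $x_i$ at mutual distances at least $cp/\tau$, and

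$$h:=(2\log q)^{1/2}\ge(2\log k)^{1/2}-C.$$

Let $e_i=\pm1$ be the sign of $b_n(x_i)$. Let $Y_i$ be $e_iZ_n(x_i)$ divided by its standard deviation, and put $Y^*=\max Y_i$. By Lemma 2.1(i),

$$M_n\ge B_k+Y^*-C(\eta_n+\tau^{-1})|Y^*|.\tag{3.3}$$

By (2.3) and (3.2),

$$P\big(|Y^*-EY^*|>C(z^{1/2}+z\lambda^{-1/2})\big)\le2e^{-z}.\tag{3.4}$$

For large $\tau$ the right side of (3.3) increases with $Y^*$. It therefore remains to show that $EY^*\ge h-C\Delta_n$.

Put $t=h-A\Delta_n$. The constant $A$ will be chosen below, and the constants appearing before that choice do not depend on it. Since $EY^*\ge0$, we may suppose that $t>0$. Let $\psi_i(t)=\log Ee^{tY_i}$. The summands of $Y_i$ are bounded by $C\lambda^{-1/2}$, and $t\le Ca\le C\lambda^{1/2}$. Thus $\psi_i''\le C$ and $|\psi_i'''|\le C\lambda^{-1/2}$ on $[0,t]$, whence

$$|\psi_i'(t)-t|\le C\Delta_n,\qquad|\psi_i(t)-t^2/2|\le Ct\Delta_n.$$

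Define

$$W_i=\exp(tY_i-\psi_i(t))\,1\{|Y_i-t|\le A_1\Delta_n\}.$$

Chebyshev's inequality under the exponentially tilted law gives $\frac12\le EW_i\le1$ for a suitable constant $A_1$. With $A=A_1+C$ we have

$$W_i\le\exp(t^2/2+At\Delta_n)\le e^{h^2/2}=q.$$

Now write $tY_i=\sum_l(u_i(X_l)-Eu_i)$, where $u_i$ is a multiple of $g_{x_i}$. Then $|u_i|\le C$ and $|e^{u_i}-1|\le Ct\lambda^{-1/2}g_{x_i}$. For $i\ne j$, Lemma 2.1(ii) gives

$$EW_iW_j\le\Big(1+\frac{\operatorname{Cov}(e^{u_i}-1,\,e^{u_j}-1)}{Ee^{u_i}\,Ee^{u_j}}\Big)^n\le\exp\{Ct^2(p^{-1}+\tau^{-1})\}\le C.$$

So $W=\sum W_i$ satisfies $EW\ge q/2$ and $EW^2\le Cq^2$. By the Schwarz inequality,

$$P(Y^*\ge t-A_1\Delta_n)\ge P(W>0)\ge c.$$

Comparison with (3.4), for a large fixed $z$, gives $EY^*\ge h-C\Delta_n$. This proves (3.1). The other assertions follow from (3.1) and Lemma 2.1(i). QED

Under the hypotheses of [18] we have $B_1\to0$, so that $E|M_n-a|=O(1)$, which contains (1.2). In general, (1.2) permits a bias of the same order as the random error, provided that it occurs in few enough cells.

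**COROLLARY 3.1.** *Under the assumptions of Section 2, (1.2) holds if and only if $\limsup B_1/a\le1$ and, for every $y\in(0,1)$,*

$$\#\{j:B_j>ya\}\le\tau^{(1-y)^2+o(1)}.\tag{3.5}$$

PROOF. By Theorem 3.1, (1.2) is equivalent to $m_n\le(1+o(1))a$. If the count $j$ in (3.5) is positive, then $m_n\ge ya+(2\log j)^{1/2}$. Also $m_n\ge B_1$. This gives necessity. Conversely, let $1/\epsilon$ be an integer. Using (3.5) at $y=\epsilon,2\epsilon,\dots,1-\epsilon$, and $j\le N$ when $B_j\le\epsilon a$, we get $m_n\le(1+\epsilon+o(1))a$. QED

The next theorem allows $\tau$ to be chosen from the data.

**THEOREM 3.2.** *Let $f$ and $G$ be as in Section 2, with $f\in\mathrm{Lip}(\alpha)$. Let $A>0$ and $\epsilon_n\to0$. With probability one, $(M_n-m_n)/a\to0$ uniformly in*

$$A(n/\log n)^{1/(1+2\alpha)}\le\tau\le\epsilon_nn/\log n.$$

PROOF. Uniformly over these pairs $(n,\tau)$ we have $a^2\asymp\log n$, $\lambda^{1/2}\tau^{-\alpha}\le Ca$ and $\Delta_n=o(a)$. Fix a small $\gamma>0$. Sort the pairs into classes by the integer parts of $\gamma^{-1}\log n$ and $\gamma^{-1}\log\tau$, and choose one representative from each class. There are $O(k)$ classes whose first index is $k$. By (3.1) with $z=3\log k$ and the Borel–Cantelli lemma, the assertion holds along the representatives.

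Let primes refer to the representative of $(n,\tau)$. The Hölder condition on $f$ and (2.1) show that the means of the two estimates differ by at most $C\gamma^\alpha\tau^{-\alpha}+o(\tau^{-1})$. Thus $\max|b_n-b'|\le(C\gamma^\alpha+o(1))a$. A cell of either partition meets at most three cells of the other, so $|m_n-m'|\le\max|b_n-b'|+C$.

If $G(x,y)=w$, then $G_x\ge w/2$ on an interval of length $cw^{1/\beta}$ leading from $y$ away from zero. Hence $G(x,y)\le C|y|^{-\beta/(1+\beta)}$ by (2.1). Together with the Hölder condition, this yields a $\kappa\in(0,1]$ such that

$$|G(x,(1+h)y)-G(x,y)|\le C|h|^\kappa,\qquad|h|\le\tfrac12.$$

As in (2.2), it follows that $Z_n(x)-Z'(x)$ has variance at most $C\gamma^\kappa$. It is a sum of independent centered terms bounded by $C\lambda^{-1/2}=o(1/a)$. For each $p$ and large $n$, Bernstein's inequality therefore gives

$$P(|Z_n(x)-Z'(x)|>C_p\gamma^{\kappa/2}a)\le n^{-p}.$$

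The function $\sigma Z_n$ is Hölder continuous in $(x,\tau)$, with a fixed exponent and a constant bounded by a power of $n$. So it suffices to use the last bound at polynomially many points. With probability one, then, $\max|Z_n-Z'|\le C\gamma^{\kappa/2}a$ for all pairs with $n$ large. Let $\gamma\to0$ through a sequence. QED

In the following examples $G(x,y)=K(y)$, and $K$ vanishes off $[-\frac12,\frac12]$.

EXAMPLE 1. Let $K$ be even, and let $f''$ be continuous near $[-1,1]$ and not identically zero on it. Then $\tau^2\lambda^{-1/2}b_n$ converges uniformly to a non-zero continuous function. For each $\epsilon>0$, a fixed proportion of the $B_j$ therefore exceed $(1-\epsilon)B_1$, and $m_n\sim a+B_1$. This case can also be deduced from Stute's law on subintervals.

EXAMPLE 2. Let $f$ be proportional on $[-2,2]$ to one plus the Cantor distribution function of $[-\frac12,\frac12]$. Then $f\in\mathrm{Lip}(\alpha)$ with $\alpha=\log2/\log3$. Inspection of $x=\pm\frac12$ shows that $B_1\asymp\lambda^{1/2}\tau^{-\alpha}$.

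Choose $k$ with $4/\tau\le3^{-k}<12/\tau$. The function $Ef_n-f$ consists of $2^k\asymp\tau^\alpha$ translates of one piece, one at each interval of the $k$th stage of the Cantor construction. For each $\epsilon>0$, a fixed proportion of these intervals lie where $\sigma\le(1+\epsilon)\min\sigma$. Thus $B_j\ge B_1/(1+\epsilon)$ for $j\le c_\epsilon\tau^\alpha$, while $B_j=0$ for $j>C\tau^\alpha$. It follows that

$$m_n\sim\max(a,\;B_1+\alpha^{1/2}a).$$

So (1.2) holds if and only if $\limsup B_1/a\le1-\alpha^{1/2}$.

**4. Limiting distributions.** Throughout this section we add the following assumption.

(H) *$G$ is Lipschitz on $R^2$ and vanishes for $|y|\ge\frac12$; the derivative $G_x'$ depends continuously on $x\in[-1,1]$ in $L_2$; and $n/(\tau\log^3\tau)\to\infty$.*

The continuity requirement is automatic when $G$ does not depend on $x$. Put $\omega(x)=\|G_x'\|_2/\|G_x\|_2$, and let $\omega_n(t)$ be the value of $\omega$ at the point of $[-1,1]$ nearest to $t/\tau$. For $u>B_1$ define

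$$v^\pm(s)=(u\mp b_n(s/\tau))/\rho_n(s/\tau),\qquad|s|\le\tau,\tag{4.1a}$$

$$V^\pm(t)=\min_{|s|\le\tau}v^\pm(s)\,(1+\omega_n(t)^2(s-t)^2)^{1/2},\qquad t\in R,\tag{4.1b}$$

$$\Lambda_n(u)=\frac1{2\pi}\sum_\pm\int\omega_n(t)\exp(-V^\pm(t)^2/2)\,dt.\tag{4.1c}$$

This is Rice's expression for the mean number of crossings of a level, evaluated along the envelopes $V^\pm$ of the boundaries. The function $\Lambda_n$ decreases continuously and strictly from $\infty$ to $0$ on $(B_1,\infty)$. We set $\Lambda_n(u)=\infty$ for $u\le B_1$.

**THEOREM 4.1.** *Assume* (H). *If $u_n-B_1\to\infty$, then*

$$P(M_n\le u_n)-\exp(-\Lambda_n(u_n))\to0.$$

We first describe $\Lambda_n$ near $u_n$. Choose $\delta_n\to0$ with $\delta_n(u_n-B_1)\to\infty$. Let $U^\pm$ be given by (4.1b) at $u=u_n$, with the minimum restricted to $|s-t|\le\delta_n$. An empty minimum is infinite. Define a measure on $[0,2]$ by

$$\nu_n(D)=\frac1{2\pi}\sum_\pm\int_{\{U^\pm/a\,\in D\}}\omega_n(t)\exp(-U^\pm(t)^2/2)\,dt.$$

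**LEMMA 4.1.** *For each $\epsilon>0$, $\nu_n((1+\epsilon,2])\to0$. Uniformly for bounded $z$,*

$$\Lambda_n(u_n+z/a)=(1+o(1))\int e^{-\theta z}\,d\nu_n(\theta)+o(1).$$

PROOF. By Lemma 5.1 below, restricting the minimum to $|s-t|\le\delta_n$ changes $\Lambda_n(u_n+z/a)$ by a factor $1+o(1)$. The restricted minimum is finite only for $|t|\le\tau+\delta_n$, and there it equals $U^\pm(t)+(z+o(1))/a$, uniformly. The points with $U^\pm>(1+\epsilon)a$ therefore contribute $O(\tau^{1-(1+\epsilon)^2})$. Where $U^\pm=\theta a$ with $\theta\le2$, the change of level multiplies the integrand by $e^{-\theta z+o(1)}$. QED

PROOF OF THEOREM 4.1. Let $F$ and $F_n$ be the true and the sample distribution functions. By [10], the sample and a Wiener process $W$ can be constructed so that

$$\sup_y|n^{1/2}(F_n(y)-F(y))-W(F(y))+F(y)W(1)|=O_p(n^{-1/2}\log n).$$

The $g_x$ have uniformly bounded variation. Integration by parts therefore gives, uniformly in $x$,

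$$Z_n(x)=\rho_n(x)Y_n(\tau x)+O_p(\lambda^{-1/2}\log n+\tau^{-1/2}).\tag{4.2}$$

Since $\log n=\log\lambda+\log\tau$, the remainder is $o_p(1/a)$ by (H). Here $Y_n$ is a continuous centered Gaussian process on $[-\tau,\tau]$ with covariance

$$r_n(s,t)=\frac{\langle k_s,k_t\rangle}{\|k_s\|_2\|k_t\|_2},\qquad k_t(y)=G(t/\tau,t-y)f(y/\tau)^{1/2}.$$

We check conditions (1)–(4) of Theorem 5.1. The first two are clear. Let $x=t/\tau$ and $h=s-t$, with $|h|\le1$. Uniformly as $n\to\infty$,

$$r_n(s,t)=\|G_x\|_2^{-2}\int G_x(y)G_x(y+h)\,dy+o(1).$$

The main term is continuous in $(x,h)$ and is less than one for $h\ne0$. This gives (3).

On the supports of $k_s$ and $k_t$ we have $f(y/\tau)=f(x)+o(1)$. Replacing $s/\tau$ by $x$ in the first argument of $G$ costs $O(|h|/\tau)$. Also $G_x(\cdot+h)^2-G_x^2$ is $O(|h|)$ and has integral zero. Hence

$$\|k_s-k_t\|_2^2=f(x)\|G_x(\cdot+h)-G_x\|_2^2+o(1)h^2,\qquad\|k_s\|_2^2-\|k_t\|_2^2=o(1)|h|.$$

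The set $\{G_x':|x|\le1\}$ is compact in $L_2$, so $(G_x(\cdot+h)-G_x)/h\to G_x'$ in $L_2$ as $h\to0$, uniformly in $x$. Condition (4) now follows from the identity

$$2(1-r_n(s,t))\|k_s\|_2\|k_t\|_2=\|k_s-k_t\|_2^2-(\|k_s\|_2-\|k_t\|_2)^2.$$

The event $\max_x|\rho_n(x)Y_n(\tau x)+b_n(x)|\le u$ is the event $-v^-\le Y_n\le v^+$. By (4.2) and Theorem 5.1, there are $z_n\to0$ such that $P(M_n\le u_n)$ lies, up to $o(1)$, between the two numbers $\exp(-\Lambda_n(u_n\pm z_n/a))$. By Lemma 4.1 both equal $\exp(-\Lambda_n(u_n))+o(1)$. QED

These proofs use only the supremum of $f$, and its lower bound and modulus of continuity on a fixed neighborhood of $[-1,1]$. They remain valid when $f$ varies with $n$ and these three are controlled uniformly. We use this in the next proof.

**THEOREM 4.2.** *Assume* (H).

(i) *If $a(M_n-d_n)$ converges in distribution along a subsequence, for some constants $d_n$, then the limit is one of the laws (1.5).*

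(ii) *Let $G(x,y)=K(y)$, $0<\alpha<1$ and $\tau=(n/\log n)^{1/(1+2\alpha)}$. There is an $f\in\mathrm{Lip}(\alpha)$ for which (1.2) holds and every law (1.5) occurs as such a limit.*

PROOF. (i) We work along the subsequence. By tightness, $P(M_n>d_n+1)\to0$. Applying (4.2) at a point where $|b_n|=B_1$, we see that this forces

$$d_n-B_1\to\infty.\tag{4.3}$$

Let $z_0$ be a continuity point of the limit law $F^*$ with $F^*(z_0)>0$, and put $u_n=d_n+z_0/a$. By Theorem 4.1, $\Lambda_n(u_n)$ is bounded. By Lemma 4.1, a further subsequence of the $\nu_n$ converges weakly to a finite measure $\nu'$ on $[0,1]$, and

$$F^*(z_0+z)=\exp\Big(-\int e^{-\theta z}\,d\nu'(\theta)\Big).$$

Letting $z\to\pm\infty$ shows that $\nu'(\{0\})=0$ and $\nu'\ne0$. Take $d\nu=e^{\theta z_0}d\nu'$.

(ii) We first obtain one law from densities varying with $n$. We then combine these densities, in the manner of Doeblin's universal laws for sums.

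Here $\lambda^{1/2}\sim c_0a\tau^\alpha$ for a constant $c_0$. Let $\varphi\ne0$ be smooth, with compact support and integral zero, and put

$$\chi(y)=2c_0\|K\|_2^{-1}y^\alpha\max_t\Big|\int K(z)\varphi(t-z/y)\,dz-\varphi(t)\Big|,\qquad y>0.$$

This function is continuous, positive for small $y$, and at most $C\min(y^\alpha,y^{\alpha-1})$. After dilating $\varphi$ and multiplying it by a constant, we may suppose that $\max\chi=\chi(1)=1$. For $0<\theta<1$, call

$$(1-\theta)\,T^{-\alpha}\varphi(T(x-x_0))$$

a bump of type $\theta$ and scale $T$. Near an isolated bump, added where the density is otherwise $\frac14$,

$$\max|b_n|=(1-\theta)\chi(\tau/T)(1+o(1))a\qquad\text{as }\tau,T\to\infty.\tag{4.4}$$

Fix a measure $\nu$ with positive masses $p_0,p_1,\dots,p_q$ at $1$ and at $\theta_1,\dots,\theta_q\in(0,1)$. Fix a density $f_*$ on $[-2,2]$ which is smooth and positive there and equals $\frac14$ on an open interval $D\subset[-1,1]$. Define $u_n\sim a$ by $(2\omega\tau/\pi)e^{-u_n^2/2}=p_0$, and take $\delta_n=a^{-1/2}$. We add to $f_*$ bumps of scale $\tau$ in $D$. Their centers are kept at least $\tau^{-1}\log\tau$ from each other and from the ends of $D$.

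A bump of type $\theta_i$ affects $U^\pm$ only on a $t$-interval of bounded length. By (4.4), the least value of $U^\pm$ there is $(\theta_i+o(1))a$. Within $1/a$ of the point where this value is attained, $(U^\pm)^2$ exceeds its minimum by $O(1)$. The interval therefore contributes to $\nu_n$ a mass $w_i=\tau^{-\theta_i^2+o(1)}$, which does not depend on the position of the bump. All but a fraction $o(1)$ of this mass lies in any given neighborhood of $\theta_i$.

Use $\lfloor p_i/w_i\rfloor$ bumps of type $\theta_i$. There is room for them because $\theta_i<1$, and their $t$-intervals have total length $o(\tau)$. Away from the bumps, $b_n=O(a\tau^{\alpha-1})$ and $\rho_n=1+O(1/\tau)$. Hence $U^\pm=u_n+o(1/a)$ on the rest of $[-\tau,\tau]$, which contributes in the limit the mass $p_0$ at $1$. Points outside $[-\tau,\tau]$ contribute $o(1)$. Thus $\nu_n\to\nu$. By Theorem 4.1 and Lemma 4.1, the law of $a(M_n-u_n)$ under these densities tends to $F_\nu$.

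Now take measures $\nu^{(k)}$ of this kind such that every finite measure on $[0,1]$ is the weak limit of a subsequence. Take disjoint open intervals $D_k\subset[-1,1]$, and start from the uniform density on $[-2,2]$. At stage $k$, apply the construction to the current density, with $\nu^{(k)}$, $D_k$ and $n=n_k$. Choose $n_k$ so large that the law of $a(M_n-u_n)$ is within Lévy distance $1/k$ of $F_{\nu^{(k)}}$. Write $\tau_k=\tau(n_k)$.

For fixed $n$, this law depends continuously on the density in the uniform norm on $[-2,2]$. The bumps of stage $k$ have height $O(\tau_k^{-\alpha})$. So if the $n_k$ increase fast enough, the final density $f$ is at least $\frac18$ on $[-2,2]$, and under $f$ the $k$th Lévy distance is at most $2/k$. Every $F_\nu$ is then a subsequential limit. The bumps have disjoint supports and bounded Hölder constants, so $f\in\mathrm{Lip}(\alpha)$.

It remains to obtain (1.2). We may also require that $\log\tau_k\ge k^2$ and $\tau_{k+1}\ge\tau_k^2$, and that for every $\theta$ stage $k$ have at most $\tau_k^{\theta^2+1/k}$ bumps of type at most $\theta$. For any $n$, stage $k$ contributes at most $Ca\min(y^\alpha,y^{\alpha-1})$ to $|b_n|$, where $y=\tau/\tau_k$. The stages with $y\notin[1/k,k]$ therefore contribute $o(a)$ in all.

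At most one stage remains, and its index $k$ tends to infinity with $n$. For large $n$ no window of the kernel meets two of its bumps, and each bump affects $O(k)$ cells. By (4.4), $B_1\le(1+o(1))a$. Moreover, for fixed $y'\in(0,1)$, a cell on which $|b_n|$ exceeds $y'a$ must be affected by a bump of type at most $1-y'+o(1)$. There are at most $\tau^{(1-y')^2+o(1)}$ such cells, and Corollary 3.1 applies. QED

We next give the exact condition on the bias for the limit theorem of [4], whose centering constants are

$$d_n=a+a^{-1}\log\Big(\pi^{-1}\int_{-1}^1\omega(x)\,dx\Big).\tag{4.5}$$

**COROLLARY 4.1.** *Assume* (H), *let $f\in\mathrm{Lip}(\alpha)$ for some $\alpha$, and define $d_n$ by (4.5). Then $P(a(M_n-d_n)\le z)\to\exp(-e^{-z})$ for all $z$ if and only if $\Lambda_n(d_n)\to1$.*

PROOF. Necessity follows from (4.3) and Theorem 4.1. For sufficiency, note that $\cosh(ub)\ge e^{b^2/2}$ when $u\ge2$ and $|b|\le u$. Indeed this holds at $b=u$, and $y^{-2}\log\cosh y$ decreases for $y>0$. Since $V^\pm\le v^\pm$ and $a^2\eta_n\to0$, it follows that for fixed $z$ and $u=d_n+z/a>B_1$,

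$$\sum_\pm\exp(-V^\pm(t)^2/2)\ge(2-o(1))e^{-u^2/2},\qquad|t|\le\tau.$$

Thus $\Lambda_n(d_n+z/a)\ge e^{-z}-o(1)$, even if an interval of length one is left out of the integral.

Suppose that $\Lambda_n(d_n)\to1$. Then the unit interval about a maximum point of $|b_n(t/\tau)|$ contributes $o(1)$ to $\Lambda_n(d_n)$. Its contribution is at least $c\exp(-C(d_n-B_1)^2)$, so $d_n-B_1\to\infty$. Apply Lemma 4.1 with $u_n=d_n$, at $z=0$ and $z=-1$. Every limit $\nu$ of the $\nu_n$ is a probability measure on $[0,1]$ with $\int e^\theta d\nu\ge e$, and hence is the unit mass at $1$. Theorem 4.1 completes the proof. QED

When this condition fails, a double exponential limit may still hold with another centering and another scale.

**COROLLARY 4.2.** *Assume* (H), *and let $0<\theta\le1$. Suppose that for each $\epsilon>0$ there is a $\gamma>0$ such that, for large $n$,*

$$B_j+(2\log j)^{1/2}\ge m_n-\gamma a\quad\text{implies}\quad|(2\log j)^{1/2}/a-\theta|<\epsilon.$$

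*Define $c_n$ by $\Lambda_n(c_n)=1$. Then $P(\theta a(M_n-c_n)\le z)\to\exp(-e^{-z})$ for all $z$.*

PROOF. Taking $j=1$ shows that $m_n-B_1\ge ca$. Theorems 3.1 and 4.1, used at the levels $m_n\pm\epsilon a$, then give $c_n=m_n+o(a)$. Apply Lemma 4.1 with $u_n=c_n$. Every subsequential limit of the $\nu_n$ is a probability measure. Let $\theta'$ be a point of its support.

Fix $\epsilon>0$ and put $\theta''=\max(\theta'-\epsilon,0)$. Along the subsequence, the set of $t$ at which $U^+/a$ or $U^-/a$ is within $\epsilon$ of $\theta'$ has length at least $c_\epsilon\tau^{(\theta'')^2}$. Each such $t$ is within $\delta_n$ of a point $s$ with $|b_n(s/\tau)|\ge m_n-(\theta'+2\epsilon)a$. Hence $j=\lceil c_\epsilon'\tau^{(\theta'')^2}\rceil$ satisfies

$$B_j+(2\log j)^{1/2}\ge m_n-4\epsilon a,\qquad(2\log j)^{1/2}/a\to\theta''.$$

Since $\epsilon$ is arbitrary, $\theta'=\theta$. So $\nu_n$ tends to the unit mass at $\theta$, and Theorem 4.1 applies. QED

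Suppose that (H) holds and $B_1=O(a)$, as is the case at the bandwidths of optimal order. Example 1 then satisfies Corollary 4.2 with $\theta=1$. Example 2 satisfies it with $\theta=\alpha^{1/2}$ if $\liminf B_1/a>1-\alpha^{1/2}$, so the dimension of the Cantor set enters the scale of the limit. If instead $\limsup B_1/a<1-\alpha^{1/2}$, the $O(\tau^\alpha)$ cells near that set contribute $o(1)$ to $\Lambda_n(d_n)$, and Corollary 4.1 applies. The classical limit can thus hold with $B_1$ of order $a$, whereas the usual argument requires $B_1=o(1/a)$.

**5. High boundaries.** It remains to prove the two results used in Section 4. Let $\omega_n$ now be any continuous functions on $R$ with values in a fixed compact subset of $(0,\infty)$. For a compact interval $J$, a positive continuous function $v$ on $J$, and $0<\delta\le\infty$, put

$$I_\delta(v,J)=\frac1{2\pi}\int\omega_n(t)\max_{s\in J,\ |s-t|\le\delta}\exp\{-\tfrac12v(s)^2(1+\omega_n(t)^2(s-t)^2)\}\,dt.$$

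An empty maximum is zero. Write $I=I_\infty$.

**LEMMA 5.1.** *$I_\delta(v,J)/I(v,J)\to1$ as $\delta\min_Jv\to\infty$, uniformly in $n$, $J$, $v$ and $\delta$.*

PROOF. Let $g=\min v$, and let $H(t)$ be the unrestricted maximum in the integrand. Suppose that it is attained at a point $s$ with $|s-t|>\delta$, and put $w=v(s)$. For $|t'-s|\le1/w$ we have $H(t')\ge ce^{-w^2/2}$. If $g\delta\ge2$, these $t'$ also satisfy $\delta/2\le|t-t'|\le2|t-s|$. Averaging over them gives

$$H(t)\le C\int_{|t'-t|\ge\delta/2}w\exp(-cw^2(t-t')^2)H(t')\,dt'.$$

When $g\delta$ is large the integrand decreases in $w\ge g$, so $w$ may be replaced by $g$. Integration over these $t$ yields $I-I_\delta\le C\exp(-cg^2\delta^2)I$. QED

**THEOREM 5.1.** *Let $Y_n$ be continuous centered Gaussian processes on compact intervals $T_n$, with unit variance and correlation $r_n$. Suppose that*

(1) *$\sup_{|s-t|\le1}|\omega_n(s)-\omega_n(t)|\to0$;*

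(2) *$r_n\ge0$, and $r_n(s,t)=0$ for $|s-t|\ge1$;*

(3) *$\limsup_n\sup_{|s-t|\ge\delta}r_n(s,t)<1$ for every $\delta>0$;*

(4) *$\lim_{\delta\to0}\limsup_n\sup_{0<|s-t|\le\delta}|2(1-r_n(s,t))(s-t)^{-2}-\omega_n(t)^2|=0$.*

*If $v_n^\pm$ are continuous functions on $T_n$ whose minima tend to infinity, then*

$$P(-v_n^-\le Y_n\le v_n^+\text{ on }T_n)-\exp\{-I(v_n^+,T_n)-I(v_n^-,T_n)\}\to0.$$

No bound is placed on the moduli of continuity of the boundaries. The proof uses three standard facts.

(a) For centered Gaussian vectors with unit variances, the probability that some coordinate exceeds its own prescribed level does not increase when the correlations are increased (Slepian; see [12], Section 4.2). This extends to continuous processes and boundaries.

(b) If $S$ is the maximum of a continuous centered Gaussian process on a compact set, with variances at most $s^2$, then $P(S>ES+y)\le\exp(-y^2/2s^2)$ for $y>0$ ([1], Theorem 2.1.1).

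(c) Let finitely many events $E_i$ have probabilities $p_i$ with sum $\Sigma$. Suppose that each $E_i$ is independent of the collection of all $E_j$ with $j$ outside a set $D_i\ni i$. By Theorem 1 of [2], the probability that none occurs differs from $e^{-\Sigma}$ by at most

$$\Sigma^{-1}\sum_i\Big(\sum_{j\in D_i}p_ip_j+\sum_{j\in D_i,\,j\ne i}P(E_i\cap E_j)\Big).\tag{5.1}$$

PROOF. We begin with short intervals, using the comparison with a cosine process which is classical for constant levels ([12], Chapter 7). Fix a small $\epsilon>0$. Let $J\subset T_n$ be a closed interval of length at most $\delta$. Choose $t_0\in J$, and put $\gamma_\pm=(1\pm\epsilon)\omega_n(t_0)$. By (4), if $\delta$ is small and $n$ is large, then for all such $J$

$$\cos\gamma_+(s-t)\le r_n(s,t)\le\cos\gamma_-(s-t),\qquad s,t\in J.$$

The Gaussian process with correlation $\cos\gamma(s-t)$ can be written as $\xi\cos\gamma(s-\zeta)$. Here $P(\xi>y)=e^{-y^2/2}$, and $\zeta$ is independent of $\xi$ and uniform over a period. If $\gamma\delta<\pi/2$, conditioning on $\zeta$ shows that this process exceeds $v$ somewhere on $J$ with probability exactly

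$$\frac\gamma{2\pi}\int\sup_{s\in J,\ \gamma|s-t|<\pi/2}\exp\{-\tfrac12v(s)^2(1+\tan^2\gamma(s-t))\}\,dt.$$

On the range of integration, $\omega_n(t)=\omega_n(t_0)+o(1)$ by (1). Hence $\tan^2\gamma_+(s-t)\ge\omega_n(t)^2(s-t)^2$ there. If $\delta$ is small, the reverse inequality holds for $\gamma_-$ when $|s-t|\le\delta$. By (a),

$$(1-\epsilon-o(1))I_\delta(v,J)\le P(Y_n>v\text{ somewhere on }J)\le(1+\epsilon+o(1))I(v,J).$$

Fix such a $\delta$. By Lemma 5.1, for $v=v_n^\pm$, all large $n$ and all such $J$,

$$|P(Y_n>v\text{ somewhere on }J)/I(v,J)-1|\le2\epsilon.\tag{5.2}$$

The same holds for $-Y_n$.

Write $I(J)=I(v_n^+,J)+I(v_n^-,J)$ and $\Lambda=I(T_n)$. Let $q=\lceil1/\epsilon\rceil$, and cut $T_n$ into consecutive intervals $J_i$ of length $\delta'=\delta/q$, the last possibly shorter. By Lemma 5.1, $I(J)$ is at most $1+o(1)$ times the part of the integral for $\Lambda$ taken over the $\delta'/2$-neighborhood of $J$. Thus $\sum_iI(J_i)\le4\Lambda$ for large $n$. Some residue class of $i$ modulo $q$ then contributes at most $4\epsilon\Lambda$ to this sum. Delete the intervals of that class. By (5.2), the probability of a crossing on them is at most $8\epsilon\Lambda$.

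The remaining intervals form blocks of length at most $\delta$, at mutual distances at least $\delta'$. The $\delta'/2$-neighborhoods of the blocks do not overlap, so the sum of $I$ over the blocks is at most $(1+o(1))\Lambda$. It is at least $(1-4\epsilon)\Lambda$, because $I$ is subadditive. Associate with each block two events, the crossing of the upper boundary and the crossing of the lower one. By (5.2), the sum $\Sigma$ of the probabilities of these events satisfies

$$(1-6\epsilon)\Lambda\le\Sigma\le(1+3\epsilon)\Lambda.\tag{5.3}$$

Apply (c), letting $D_i$ consist of the events whose blocks are within distance one of the block of $E_i$. This is allowed by (2), and the sizes of the $D_i$ are bounded. By (4) and chaining, the expected maximum of $|Y_n|$ on a block is bounded. So (b) gives $\max p_i\to0$.

For $i\ne j$, let $w$ be the least height of the two boundaries involved, and let $e,e'$ be their signs. On $E_i\cap E_j$ the process $eY_n(s)+e'Y_n(t)$, indexed by the product of the two blocks, exceeds $2w$. Its variance is at most $2+2\bar r$ for a fixed $\bar r<1$. This follows from (3) if the signs agree, since the blocks then differ, and from (2) if the signs are opposite. By (b), with $\Phi$ the standard normal distribution function,

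$$P(E_i\cap E_j)\le\exp\{-(2w-C)^2/(4+4\bar r)\}=o(1-\Phi(w))=o(p_i+p_j)$$

uniformly. Therefore (5.1) tends to zero, and

$$e^{-\Sigma}-8\epsilon\Lambda-o(1)\le P(-v_n^-\le Y_n\le v_n^+\text{ on }T_n)\le e^{-\Sigma}+o(1).$$

It suffices to consider subsequences along which $\Lambda$ has a limit in $[0,\infty]$. If the limit is infinite, the upper bound and (5.3) give the assertion. If it is finite, use both bounds and (5.3), and let $\epsilon\to0$. QED
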